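\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prob}[2]{O#1\mid r\text{-}a(#2)\mid C_{\max}}

\begin{document}

\title{Three Tight Approximability Bounds for Open-Shop Scheduling\\ with Several Unavailability Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider makespan minimization in open shops whose machines are unavailable during fixed intervals. For two machines and a single interval in the resumable setting, Lu et al.\ recently gave a fully polynomial-time approximation scheme (FPTAS). We prove three limits on extending this result, each with a matching algorithm. All three concern the resumable setting, and the lower bounds assume $\mathrm{P}\neq\mathrm{NP}$. First, with two machines, a second interval on the same machine rules out an FPTAS. Under the Exponential Time Hypothesis, the best dependence of an approximation scheme on the accuracy is then $2^{\Theta(1/\varepsilon)}$. Second, with three machines and three or more intervals, all on one machine, the approximation threshold is exactly $3/2$. Third, with any fixed number $m\geq3$ of machines and one interval on each of two machines, the threshold is exactly $2$. The last result also holds in the semi-resumable and non-resumable settings.
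\end{abstract}

\section{Introduction}

Planned maintenance can turn an easy scheduling problem into a hard one. The two-machine open shop is a basic example. It is solvable in linear time~\cite{gonzalez}, but a single fixed maintenance period (MP) makes it NP-hard~\cite{breit2001}. Lu, Yuan, Liu, Han, and Zhou~\cite{lu} recently showed that, if an interrupted operation may resume, this problem can still be approximated to any accuracy in fully polynomial time. We study how much of that guarantee survives when MPs or machines are added.

An open-shop instance has machines $M_1,\ldots,M_m$ and a set $N$ of jobs. Job $j$ needs $p_{j,i}$ units of processing on $M_i$, and it may visit the machines in any order. Two operations that share a machine or a job must not overlap. An MP is a prescribed interval in which a given machine cannot work, and nothing but an MP may interrupt an operation. We minimize the \emph{makespan} $C_{\max}$, the time at which the last operation completes.

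In the \emph{resumable} model, an interrupted operation continues after the MP with no loss of work. As in~\cite{lu}, its job cannot visit another machine in the meantime. In the \emph{semi-resumable} and \emph{non-resumable} models, part or all of the work is lost~\cite{lee1996,lee1999}. We write $\prob{m}{q_1,\ldots,q_m}$ for the resumable problem with at most $q_i$ MPs on $M_i$. The symbol $*$ in place of $q_i$ allows any number of MPs.

A $\rho$-approximation algorithm runs in polynomial time and returns a makespan within a factor $\rho$ of the optimum. The \emph{approximation threshold} of a problem is the infimum of the constants $\rho$ for which such an algorithm exists. A polynomial-time approximation scheme (PTAS) provides a $(1+\varepsilon)$-approximation for each $\varepsilon>0$. It is fully polynomial (an FPTAS) if its running time depends polynomially on $1/\varepsilon$ as well.

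Earlier work on open shops with fixed MPs has concentrated on two machines. For one MP in the resumable model, the FPTAS of~\cite{lu} was preceded by a $4/3$-approximation~\cite{breit2001} and a pseudo-polynomial dynamic program~\cite{lorigeon}. Kubzin et al.~\cite{kubzin} gave PTASs for $\prob{2}{*,0}$ and $\prob{2}{1,1}$. Beyond these two patterns, that is, from $\prob{2}{2,1}$ onward, no constant ratio is possible unless $\mathrm P=\mathrm{NP}$; see~\cite{breit2001,kubzin}. For one MP in the non-resumable model, a $4/3$-approximation~\cite{breit2003} and a PTAS~\cite{yuan} are known. In the related two-machine flow shop, an FPTAS was recently ruled out for a non-resumable MP on the second machine, assuming $\mathrm P\ne\mathrm{NP}$~\cite{luflow}.

Without MPs, the open shop is NP-hard for three machines~\cite{gonzalez} and has a PTAS for every fixed $m$~\cite{sw}. When $m$ is part of the input, ratios below $4/3$ are NP-hard to achieve~\cite{ma}. We know of no published approximation thresholds for open shops with fixed MPs and more than two machines.

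We prove three pairs of matching bounds. The lower bounds assume $\mathrm P\neq\mathrm{NP}$, and $|P|$ denotes the encoding length of an instance $P$.
\begin{enumerate}
\item The problem $\prob{2}{2,0}$ has no FPTAS. Under the Exponential Time Hypothesis (ETH), it has no approximation scheme with running time $2^{o(1/\varepsilon)}|P|^{O(1)}$. Running time $2^{O(1/\varepsilon)}|P|^{O(1)}$ suffices even for $\prob{2}{*,0}$ (Theorems~\ref{thm:two-lower} and~\ref{thm:two-upper}).
\item The problem $\prob{3}{3,0,0}$ cannot be approximated within any constant below $3/2$. The more general problem $\prob{3}{*,0,0}$ has a $(3/2+\varepsilon)$-approximation for every $\varepsilon>0$ (Theorems~\ref{thm:three-lower} and~\ref{thm:three-upper}).
\item For every fixed $m\geq3$, the problem with one MP on each of two machines cannot be approximated within any constant below $2$. It has a $(2+\varepsilon)$-approximation, and a $2$-approximation when $m=3$. These statements hold in all three interruption models (Theorems~\ref{thm:pair-lower} and~\ref{thm:pair-upper}).
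\end{enumerate}
Thus, adding a third machine that is always available raises the thresholds of the two problems of Kubzin et al.\ from $1$ to exactly $3/2$ and $2$. Table~\ref{tab} summarizes the resumable model. Its last row is not new. It follows from the result on $\prob{2}{2,1}$ and from the NP-hardness of the three-machine open shop, since a long MP on every machine enforces a target makespan.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
MPs & Two machines & Three machines\\
\midrule
One & FPTAS~\cite{lu} & \textbf{threshold at most $3/2$}\\
Two, on one machine & \textbf{$2^{\Theta(1/\varepsilon)}$ scheme, no FPTAS} & \textbf{threshold at most $3/2$}\\
Three or more, on one machine & \textbf{$2^{\Theta(1/\varepsilon)}$ scheme, no FPTAS} & \textbf{threshold $3/2$}\\
One on each of two machines & PTAS~\cite{kubzin} & \textbf{threshold $2$}\\
Any other nonempty pattern & no constant ratio & no constant ratio\\
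\bottomrule
\end{tabular}
\caption{The resumable model. Bold entries are proved here. The lower bound in $2^{\Theta(1/\varepsilon)}$ assumes ETH, and the other lower bounds assume $\mathrm P\ne\mathrm{NP}$.}
\label{tab}
\end{table}

Our reductions are short and use two familiar devices. A long MP serves as a deadline, as in~\cite{breit2001,breit2003}, and an operation is pinned between the two halves of a \textsc{Partition} instance, as in~\cite{gonzalez}. The main work is to show that the bound $3/2$ cannot be raised, however many MPs are placed on the one machine. For this we prove a rescheduling lemma. If the makespan may grow by one half, then every job can be made to tolerate either an arbitrary advance of its operation on $M_1$, or an arbitrary delay of it within the original makespan.

Section~\ref{sec:pre} shows how to set aside short jobs and reinsert them. Sections~\ref{sec:two}, \ref{sec:three}, and~\ref{sec:pair} prove the three pairs of bounds, and Section~\ref{sec:conclusion} lists the cases left open.

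\section{Preliminaries}\label{sec:pre}

We write $a_j$, $b_j$, and $c_j$ for the processing times of job $j$ on $M_1$, $M_2$, and $M_3$. For $Q\subseteq N$, the corresponding sums are $a(Q)$, $b(Q)$, and $c(Q)$. Processing times and endpoints of MPs are nonnegative integers given in binary. A processing time of zero means that the operation is absent. The optimal makespan of the given instance $P$ is $\OPT$.

All reductions start from \textsc{Partition}. Here we are given positive integers $w_1,\ldots,w_n$, with $n\geq2$ and sum $2B$, and ask whether some subset has sum $B$. The problem is NP-complete~\cite{gj}. Under ETH~\cite{ipz}, it cannot be solved in time $2^{o(n)}$ times a polynomial in the encoding length~\cite{jll}.

In the rest of this section, the model is resumable and all MPs lie on $M_1$. The \emph{window} $[u_j,v_j]$ of job $j$ extends from the start to the completion of its operation on $M_1$, including any interruptions. If $a_j=0$, we set $u_j=v_j=0$. Distinct windows have disjoint interiors, and every other operation of job $j$ either completes by $u_j$ or starts no earlier than $v_j$.

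Let $A(t)$ be the amount of time in $[0,t]$ during which $M_1$ is available. An operation on $M_1$ is determined by its \emph{position} $z_j=A(u_j)$, and
\begin{equation}\label{eq:position}
v_j\leq t\iff z_j+a_j\leq A(t),
\qquad
u_j\geq t\iff z_j\geq A(t).
\end{equation}
A choice of positions is feasible on $M_1$ exactly when the intervals $[z_j,z_j+a_j)$ are disjoint. Starting an operation earlier never delays its completion. Hence some optimal schedule starts each operation as early as its predecessors allow, and $\OPT$ is an integer.

Let $\ell_j=\sum_{i\geq2}p_{j,i}$ be the work of job $j$ outside $M_1$. For $L\subseteq N$, the \emph{reduced instance} $P_L$ has the same MPs as $P$. It contains the jobs of $L$ and one \emph{artificial job}, whose only operation has length $a(N\setminus L)$ and belongs to $M_1$. The next lemma converts a schedule for $P_L$ into one for $P$. It adapts the greedy filling of Sevastianov and Woeginger~\cite{sw}. The added difficulty is that a short job may have a very long window.

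\begin{lemma}\label{lem:insert}
Suppose that $\ell_j\leq\delta$ for all $j\notin L$. Let $\sigma$ be a schedule for $P_L$ in which each of $M_2,\ldots,M_m$ has at most $g$ idle intervals before its last operation. From $\sigma$, one can construct in polynomial time a schedule for $P$ with makespan at most
\[
\max\{C_{\max}(\sigma),\ \OPT+(g+2)\delta\}+\delta .
\]
\end{lemma}

\begin{proof}
Replace the artificial operation by the $M_1$-operations of $N\setminus L$, in any order. This fixes all windows, and they end by $C_{\max}(\sigma)$. Insert the remaining operations one at a time. In each step, compute for every unscheduled operation the earliest start that creates no overlap on its machine or within its job. Schedule an operation for which this time is smallest.

Suppose that an operation of job $j$, of length $p$, is inserted on $M_i$ with a start later than $t$. Consider the first step that selects a start later than $t$. In that step the operation could not start at $t$, and all previously inserted operations start by $t$. Hence at least one of the following holds:
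\begin{enumerate}
\item[(a)] $M_i$ is busy at time $t$;
\item[(b)] $M_i$ is idle at time $t$, and an operation of $\sigma$ starts on $M_i$ in $(t,t+\delta)$;
\item[(c)] another operation of $j$, not on $M_1$, is being processed at time $t$;
\item[(d)] $u_j-p<t<u_j$;
\item[(e)] $u_j\leq t<v_j$.
\end{enumerate}
The times satisfying (b) have total length at most $g\delta$. Those satisfying (c) or (d) have total length at most $(\ell_j-p)+p\leq\delta$.

Fix $M_i$, and suppose that at least two operations are inserted on it. Every time $t$ before the start of the second-to-last one satisfies one of (a)--(e) for each of the last two. Condition (e) cannot hold for both jobs, because their windows are disjoint. Thus $M_i$ is idle for at most $(g+2)\delta$ time units before that start. Its load is at most $\OPT$. Consequently, every operation on $M_i$ other than the last inserted one completes by
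\[
T=\max\{C_{\max}(\sigma),\ \OPT+(g+2)\delta\}.
\]
This is also true if at most one operation is inserted on $M_i$. From time $T$ on, only (c) can delay the last inserted operation. It therefore completes by $T+(\ell_j-p)+p\leq T+\delta$.
\end{proof}

\section{Two machines with MPs on one machine}\label{sec:two}

\subsection{Lower bound}

With a single MP, work that misses the time before the MP can be appended to the schedule. A second MP removes this option.

\begin{theorem}\label{thm:two-lower}
The problem $\prob{2}{2,0}$ has no FPTAS unless $\mathrm P=\mathrm{NP}$. Under ETH, it has no approximation scheme with running time $2^{o(1/\varepsilon)}|P|^{O(1)}$.
\end{theorem}

\begin{proof}
Given a \textsc{Partition} instance, create $n$ jobs with $a_j=w_j$ and $b_j=2B$. Set $T=2nB$, and place the MPs $[B,T-B]$ and $[T,2T]$ on $M_1$.

Suppose that $a(X)=B$ for some $X\subseteq N$, and let $Y=N\setminus X$. On $M_1$, process $X$ in $[0,B]$ and $Y$ in $[T-B,T]$. On $M_2$, process $Y$ and then $X$ without idle time. Both sets are nonempty, so $M_2$ switches from $Y$ to $X$ at a time in $[2B,T-2B]$. The schedule is therefore feasible, and $\OPT\leq T$.

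Conversely, take a schedule with makespan at most $T+B$. Machine $M_1$ must work throughout $[0,B]$ and $[T-B,T]$. Suppose that the first MP interrupts job $j$. Then $u_j<B$ and $v_j>T-B$. The operation of $j$ on $M_2$ does not fit before the window, so it completes after $T+B$, a contradiction. Hence the jobs processed in $[0,B]$ solve the \textsc{Partition} instance.

Since $T+B=(1+\frac1{2n})T$, running an approximation scheme with $\varepsilon=1/(2n)$ decides \textsc{Partition}. Both statements follow.
\end{proof}

\subsection{A matching approximation scheme}

We solve a reduced instance by grouping its jobs according to their routes, in the spirit of the canonical forms of~\cite{lorigeon,lu}. Let $L$ be divided into two sequences $X$ and $Y$. For $j\in X$, let $X_{\leq j}$ and $X_{\geq j}$ be the prefix ending at $j$ and the suffix starting at $j$. Define $Y_{\leq j}$ and $Y_{\geq j}$ likewise. We call $(X,Y)$ \emph{admissible for $T$} if $a(N)\leq A(T)$, $b(L)\leq T$, and
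\begin{align}
a(X_{\leq j})&\leq A\bigl(T-b(X_{\geq j})\bigr) && (j\in X),\label{eq:X}\\
A\bigl(b(Y_{\leq j})\bigr)&\leq A(T)-a(Y_{\geq j}) && (j\in Y).\label{eq:Y}
\end{align}
A pair remains admissible when $T$ increases.

\begin{lemma}\label{lem:canonical}
For every $L\subseteq N$, some pair is admissible for $T=\OPT$. A pair admissible for $T$ yields a schedule for $P_L$ with makespan at most $T$ and at most one idle interval on $M_2$ before its last operation.
\end{lemma}

\begin{proof}
Take an optimal schedule for $P$, and let $T=\OPT$. Let $X$ contain the jobs of $L$ whose operation on $M_2$ follows their window, and let $Y=L\setminus X$. Order both sets by their windows. The two load conditions clearly hold.

For $j\in X$, machine $M_1$ processes $X_{\leq j}$ within $[0,v_j]$, and $M_2$ processes $X_{\geq j}$ within $[v_j,T]$. This gives~\eqref{eq:X}. For $j\in Y$, machine $M_2$ processes $Y_{\leq j}$ within $[0,u_j]$, and $M_1$ processes $Y_{\geq j}$ within $[u_j,T]$. This gives~\eqref{eq:Y}.

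Now let $(X,Y)$ be admissible for $T$. On $M_1$, place $X$ and then the artificial job consecutively from position $0$, and place $Y$ consecutively so that it ends at position $A(T)$. On $M_2$, process $Y$ consecutively from time $0$, and process $X$ consecutively so that it ends at time $T$. The load conditions exclude overlaps on the machines. By~\eqref{eq:position}, conditions~\eqref{eq:X} and~\eqref{eq:Y} exclude overlaps within jobs.
\end{proof}

\begin{mdframed}
\textbf{Algorithm A}

\textbf{Step 1.} Set $\delta=\varepsilon b(N)/4$ and $L=\{j\in N\mid b_j>\delta\}$.

\textbf{Step 2.} By binary search, find the least integer $T$ that has an admissible pair. Let $\sigma$ be the schedule for $P_L$ given by Lemma~\ref{lem:canonical}.

\textbf{Step 3.} Extend $\sigma$ by Lemma~\ref{lem:insert}, and return the result.
\end{mdframed}

\begin{theorem}\label{thm:two-upper}
For $0<\varepsilon\leq1$, Algorithm A is a $(1+\varepsilon)$-approximation for $\prob{2}{*,0}$ with running time $2^{O(1/\varepsilon)}|P|^{O(1)}$.
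\end{theorem}

\begin{proof}
Lemma~\ref{lem:canonical} gives $C_{\max}(\sigma)\leq\OPT$. By Lemma~\ref{lem:insert} with $g=1$, the final makespan is at most $\OPT+4\delta\leq(1+\varepsilon)\OPT$.

The end of the last MP plus the total processing time bounds $\OPT$, so the binary search makes polynomially many tests. Fix $T$ and the underlying set of $X$. Condition~\eqref{eq:X} for job $j$ then depends only on $j$ and the set of its predecessors. A valid order is thus a path from $\emptyset$ to $X$ in a graph on the subsets of $X$, and it can be found in time $2^{|X|}|P|^{O(1)}$. The same holds for $Y$. Trying all divisions of $L$ takes time $3^{|L|}|P|^{O(1)}$, and $|L|\leq4/\varepsilon$.
\end{proof}

\section{Three machines with MPs on one machine}\label{sec:three}

With three machines, a job can have one operation before its window and another after it. We call such a job \emph{split}. Moving the $M_1$-operation of a split job slightly in either direction can be expensive, and this is the source of the lower bound.

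\subsection{Lower bound}

\begin{theorem}\label{thm:three-lower}
For every constant $1\leq\rho<3/2$, the problem $\prob{3}{3,0,0}$ has no $\rho$-approximation unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Choose an integer $\lambda\geq3$ with $\rho(2\lambda+2)\leq3\lambda$. Given a \textsc{Partition} instance, set $H=\lambda B$. Create $n$ \emph{items} with $(a_j,b_j,c_j)=(w_j,0,0)$ and one job $J=(2B,H,H)$. The MPs on $M_1$ are
\[
[0,\ H-B],\qquad [H+2B,\ 2H+B],\qquad [2H+2B,\ 3H].
\]
Before time $3H$, machine $M_1$ is available only in $[H-B,H+2B]$ and $[2H+B,2H+2B]$. These intervals have total length $4B=a(N)$.

Suppose that a partition exists. Process its two halves in $[H-B,H]$ and $[2H+B,2H+2B]$. Process $J$ on $M_2$ in $[0,H]$, on $M_1$ in $[H,H+2B]$, and on $M_3$ in $[H+2B,2H+2B]$. Thus $\OPT\leq2H+2B$.

Conversely, take a schedule with makespan at most $3H$. Machine $M_1$ works throughout both intervals of availability. Let $z\leq2B$ be the total length of the items that precede $J$, so that $u_J=H-B+z<2H$.

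If $z<B$, then $u_J<H$, and both long operations of $J$ follow its window. The makespan is at least $u_J+2B+2H>3H$. If $z>B$, then the second MP interrupts $J$, and $v_J>2H+B$. At least one long operation follows the window, so the makespan again exceeds $3H$. Hence $z=B$, and a partition exists.

Since $\rho(2H+2B)\leq3H$, a $\rho$-approximation would decide \textsc{Partition}.
\end{proof}

\subsection{A rescheduling lemma}

We next show that no number of split jobs can cost more than the single job $J$ above. In this subsection, time is rescaled so that the given makespan is $2$, and times need not be integers.

\begin{lemma}\label{lem:main}
Let $\pi$ be a three-machine schedule with makespan $2$ and windows $[u_j,v_j]$, where all MPs lie on $M_1$. The operations on $M_2$ and $M_3$ can be rescheduled within $[0,3]$ so that no two of them overlap on a machine or within a job, and every job $j$ satisfies one of the following conditions:
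\begin{enumerate}
\item[\textup{(X)}] each of its operations on $M_2$ and $M_3$ starts no earlier than $v_j$;
\item[\textup{(Y)}] each of its operations on $M_2$ and $M_3$ either completes by $u_j$ or starts no earlier than $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout the proof, ``operation'' means an operation on $M_2$ or $M_3$. A schedule with the stated properties is called \emph{good}. We first try to obtain a good schedule by cutting $\pi$ at one of three times. If all three cuts fail, the reasons for their failure give a fourth construction.

Fix $\theta\in[1,2]$. An operation is a \emph{head} operation if it starts before $\theta$ in $\pi$, and a \emph{tail} operation otherwise. A head operation that completes after $\theta$ \emph{crosses} $\theta$. If both operations of a split job are head operations, we call the first of them \emph{displaced}. A displaced operation completes strictly before $\theta$. For $i\in\{2,3\}$, let $r_i$ be the completion time of the operation that crosses $\theta$ on $M_i$, and let $r_i=\theta$ if there is none.

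The schedule $\pi_\theta$ is obtained as follows. Delay every tail operation by $1$. Move the displaced operations of $M_i$ into one consecutive block ending at $r_i+1$. If one of them belongs to the job that crosses $\theta$ on the other machine, put it last in the block. Leave all other head operations where they are.

\medskip
\noindent\textit{Claim 1. Suppose that every displaced operation completes by time $1$ in $\pi$, and that $\pi_\theta$ is not good. Then, for some choice of $\{i,i'\}=\{2,3\}$, a job crosses $\theta$ on $M_{i'}$ and has a displaced operation on $M_i$ of length greater than $1+r_i-r_{i'}$.}

\smallskip
The displaced operations of $M_i$ have total length at most $1$, so their block lies in $[r_i,r_i+1]$. The other head operations of $M_i$ complete by $r_i$, and its delayed tail operations start no earlier than $r_i+1$. Hence no machine has an overlap. Since $r_i\leq2$, all operations complete by time $3$.

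A job with a displaced operation satisfies (X). Indeed, its second operation is unmoved and starts in $[v_j,\theta)$, and its displaced operation now starts no earlier than $\theta$. A job with no operation before its window also satisfies (X), since nothing is moved earlier. For any other job, all head operations precede the window, as otherwise the job would have a displaced operation. These head operations are unmoved, and its tail operations now start no earlier than $\theta+1\geq2$. Such a job satisfies (Y).

Thus the only possible defect is an overlap within a job. A job without a displaced operation has none, because its second operation is delayed at least as much as its first. Consider a job with a displaced operation of length $p$ on $M_i$. An overlap requires its second operation to cross $\theta$ on $M_{i'}$, and hence to complete at $r_{i'}$. The displaced operation is then last in its block and starts at $r_i+1-p$. An overlap therefore implies $r_i+1-p<r_{i'}$, which proves Claim~1.

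\medskip
\noindent\textit{Claim 2. Suppose that no $\pi_\theta$ is good. After possibly exchanging the names of $M_2$ and $M_3$, there are jobs $I,J$ and times $x<1\leq x'<y<y'\leq2$ with the following properties in $\pi$:}
\begin{enumerate}
\item[(i)] \textit{$I$ is split, is processed on $M_2$ within $[0,x]$, and occupies $[x,y]$ on $M_3$;}
\item[(ii)] \textit{$J$ is processed on $M_3$ within $[0,x]$ and occupies $[x',y']$ on $M_2$;}
\item[(iii)] $b_I+c_J>x'$.
\end{enumerate}

First take $\theta=1$. Claim~1 applies. A displaced operation has length at most $1$, so $r_{i'}>r_i$, and we may assume that $i'=3$. Let $I$ be the job that crosses time $1$ on $M_3$, and let $[x,y]$ be the interval it occupies there. Then $x<1<y$, and
\begin{equation}\label{eq:before-y}
\text{every operation that starts on $M_2$ before time $1$ completes before $y$.}
\end{equation}

For every $\theta\in[1,y]$, all displaced operations complete by $x$ in $\pi$. A displaced operation on $M_3$ completes strictly before $y$, and hence by $x$. A displaced operation on $M_2$ is followed in its job by an operation that starts on $M_3$ before $y$, and hence no later than $x$. Claim~1 therefore applies to all these values of $\theta$.

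Next take $\theta=y$. No operation crosses $y$ on $M_3$, so $r_3=y$. By Claim~1, some job $J$ occupies an interval $[x',y']$ on $M_2$ with $x'<y<y'$, and its operation on $M_3$ is displaced. That operation lies within $[0,x]$, and
\begin{equation}\label{eq:cJ}
c_J>1+y-y'.
\end{equation}
By~\eqref{eq:before-y}, we have $x'\geq1$.

Finally, take $\theta=x'$. No operation crosses $x'$ on $M_2$, while $I$ crosses it on $M_3$. Thus $r_2=x'$ and $r_3=y$. By Claim~1, the operation of $I$ on $M_2$ is displaced. Hence $I$ is split, that operation lies within $[0,x]$, and
\begin{equation}\label{eq:bI}
b_I>1+x'-y.
\end{equation}
Adding~\eqref{eq:cJ} and~\eqref{eq:bI} gives $b_I+c_J>2+x'-y'\geq x'$. This proves Claim~2.

\medskip
\noindent\textit{Claim 3. In the situation of Claim~2, a good schedule exists.}

\smallskip
Let $E$ be the set of operations that start before time $1$ in $\pi$ and belong to a job $j$ with $v_j>1$. Each operation of $E$ precedes the window of its job in $\pi$. Delay all operations outside $E$ by $1$. They now lie in $[1,3]$ and have no overlaps on a machine or within a job. Every job with $v_j\leq1$ satisfies (X). The delayed operations of every other job start no earlier than $2$.

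It remains to schedule $E$ within $[0,1]$ so that each operation of job $j$ completes by $u_j$. The jobs with $v_j>1$ then satisfy (Y). The deadline $u_j$ matters only if $u_j<1<v_j$. At most one job has this property, and we call it $K$ if it exists.

Let $\beta$ be the total length of the operations of $E$ on $M_2$. Let $\gamma$ be the total length of those on $M_3$, excluding the operation of $J$. By (i), we have $v_I\leq x<1$, so $I$ has no operation in $E$. In $\pi$, the operations of $E$ therefore lie within $[0,x]$ on $M_3$. On $M_2$ they lie within $[0,x']$, and none of them belongs to $J$, because $x'\geq1$. Together with (i)--(iii), this gives
\begin{equation}\label{eq:small}
\beta\leq x'-b_I<c_J,
\qquad
\gamma+c_J\leq x<1 .
\end{equation}
Below we reserve an interval of length $c_J$ for $J$ on $M_3$. It stays empty if that operation is not in $E$.

Suppose first that $K$ does not exist or that $K=J$. On $M_3$, reserve $[0,c_J]$ for $J$, and process the other operations of $E$ in $[c_J,c_J+\gamma]$. On $M_2$, process the operations of $E$ in $[0,\beta]$. By~\eqref{eq:small}, this schedule lies in $[0,1]$ and has no overlap within a job. If $K=J$, then its operation on $M_3$ is in $E$, so $c_J\leq u_J$ and its deadline is met.

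Suppose now that $K$ exists and $K\neq J$. Let $\beta_K$ and $\gamma_K$ be the contributions of $K$ to $\beta$ and $\gamma$, possibly zero. Since the operations of $K$ in $E$ precede its window, $\beta_K+\gamma_K\leq u_K$. Schedule $E$ as follows:
\[
\begin{array}{c|ccc}
 & \text{job }K & \text{jobs other than }J,K & \text{job }J\\ \hline
M_3 & [0,\ \gamma_K] & [\gamma_K,\ \gamma] & [\gamma,\ \gamma+c_J]\\
M_2 & [\gamma_K,\ \gamma_K+\beta_K] & [\gamma+\beta_K,\ \gamma+\beta] & \text{none}
\end{array}
\]
There are no overlaps on a machine or within a job, and $K$ meets its deadline. By~\eqref{eq:small}, all these operations complete by time $1$. This proves Claim~3 and the lemma.
\end{proof}

\begin{proposition}\label{prop:reduced}
Let $P$ be an instance of $\prob{3}{*,0,0}$. For every $L\subseteq N$, the reduced instance $P_L$ has a schedule with makespan at most $\frac32\OPT$.
\end{proposition}

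\begin{proof}
We may assume that $\OPT>0$, and we rescale so that $\OPT=2$. Apply Lemma~\ref{lem:main} to an optimal schedule $\pi$, with windows $[u_j,v_j]$. On $M_2$ and $M_3$, keep only the jobs of $L$. Let $X$ be the set of jobs in $L$ that satisfy (X), and let $Y=L\setminus X$.

On $M_1$, keep the order of $\pi$ within $X$ and within $Y$. Place $X$ and then the artificial job consecutively from position $0$. Place $Y$ consecutively so that it ends at position $A(2)$. Since $a(N)\leq A(2)$, these operations do not overlap, and they complete by time $2$.

No position in $X$ has increased, so the new window of $j\in X$ lies in $[0,v_j]$. No position in $Y$ has decreased, so the new window of $j\in Y$ lies in $[u_j,2]$. By (X) and (Y), no new window overlaps another operation of its job. The schedule is thus feasible, and its makespan is at most $3$.
\end{proof}

\subsection{A matching approximation algorithm}

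By Proposition~\ref{prop:reduced}, we may process all short jobs as one block on $M_1$. It then suffices to solve an instance with a bounded number of operations.

\begin{mdframed}
\textbf{Algorithm B}

\textbf{Step 0.} Index the jobs by nonincreasing $\ell_j=b_j+c_j$, and put $\ell_j=0$ for $j>|N|$. Let $\Lambda=b(N)+c(N)$ and $k_0=\lceil1/\varepsilon\rceil$.

\textbf{Step 1.} Find the least $k\geq k_0$ with $(k+2)\ell_{k+1}\leq\Lambda/4$. Let $L$ consist of the first $\min\{k,|N|\}$ jobs, and set $\delta=\ell_{k+1}$.

\textbf{Step 2.} For each linear order of the operations of $P_L$, start every operation as early as possible after all earlier operations of its machine and its job have completed. Let $\sigma$ be the best schedule found.

\textbf{Step 3.} Extend $\sigma$ by Lemma~\ref{lem:insert}, and return the result.
\end{mdframed}

\begin{theorem}\label{thm:three-upper}
For $0<\varepsilon\leq1/2$, Algorithm B is a $(3/2+\varepsilon)$-approximation for $\prob{3}{*,0,0}$ with running time $(1/\varepsilon)^{O(1/\varepsilon)}|P|^{O(1)}$. Consequently, unless $\mathrm P=\mathrm{NP}$, the problem $\prob{3}{q,0,0}$ has approximation threshold exactly $3/2$ for every $q\geq3$ and for $q=*$.
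\end{theorem}

\begin{proof}
One of the orders in Step~2 lists the operations by their starts in an optimal schedule for $P_L$. Hence $\sigma$ is optimal for $P_L$, and Proposition~\ref{prop:reduced} gives $C_{\max}(\sigma)\leq\frac32\OPT$. Since $\Lambda\leq2\OPT$, Step~1 ensures that
\[
(k+2)\delta\leq\OPT/2,
\qquad\text{and hence}\qquad
\delta\leq\varepsilon\OPT .
\]
Each of $M_2$ and $M_3$ has at most $k$ operations in $\sigma$, so Lemma~\ref{lem:insert} applies with $g=k$. The final makespan is at most $\frac32\OPT+\delta\leq(\frac32+\varepsilon)\OPT$.

If $k>k_0$, then $\Lambda>0$ and $\ell_{i+1}>\Lambda/(4(i+2))$ for $k_0\leq i<k$. These lengths sum to at most $\Lambda$, so
\[
4>\sum_{i=k_0}^{k-1}\frac1{i+2}\geq\ln\frac{k+2}{k_0+2}.
\]
Thus $k+2<55(k_0+2)$ in all cases. Step~2 examines at most $(3k+1)!=(1/\varepsilon)^{O(1/\varepsilon)}$ orders, and the other steps take polynomial time. The last assertion follows from Theorem~\ref{thm:three-lower}.
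\end{proof}

\section{One MP on each of two machines}\label{sec:pair}

In this section, $m\geq3$ is fixed. Machines $M_1$ and $M_2$ have one MP each, denoted by $[s_1,e_1]$ and $[s_2,e_2]$, and the other machines are always available. None of the schedules we construct interrupts an operation, and the arguments apply to all three interruption models.

\subsection{Lower bound}

Two MPs can impose deadlines on two machines. These deadlines will be easy to meet, but hard to meet while releasing one particular job early to the third machine.

\begin{theorem}\label{thm:pair-lower}
Fix $m\geq3$ and a constant $1\leq\rho<2$. In each of the three interruption models, the $m$-machine open shop with one MP on each of two machines has no $\rho$-approximation unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
We use only three machines. Choose an integer $\lambda$ with $\rho(\lambda+8)<2\lambda$ and $\lambda>8$. Given a \textsc{Partition} instance, set $H=\lambda B$. Create $n$ items $(w_j,0,0)$ and three further jobs
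\[
J=(B,\ B,\ H+6B),\qquad K=(H,\ 4B,\ 0),\qquad F=(0,\ H+B,\ 0).
\]
The MPs are given by
\[
s_1=a(N)=H+3B,\qquad s_2=b(N)=H+6B,\qquad e_1=e_2=2H .
\]

If a partition exists, use the following schedule, where each group of items is one half of the partition:
\[
\begin{array}{ll}
M_1: & \text{items in }[0,B],\ \ J\text{ in }[B,2B],\ \ K\text{ in }[2B,H+2B],\ \ \text{items in }[H+2B,H+3B];\\[2pt]
M_2: & J\text{ in }[0,B],\ \ F\text{ in }[B,H+2B],\ \ K\text{ in }[H+2B,H+6B];\\[2pt]
M_3: & J\text{ in }[2B,H+8B].
\end{array}
\]
Thus $\OPT\leq H+8B$.

Conversely, take a schedule with makespan less than $2H$. For $i=1,2$, machine $M_i$ completes all its work by $s_i$, and it is therefore never idle in $[0,s_i]$.

Since $c_J=s_2>s_1$, job $J$ visits $M_3$ last. Its other two operations complete before $2H-c_J<H$. Hence $J$ precedes $K$ on $M_1$, and it precedes $F$ on $M_2$.

Job $K$ starts on $M_1$ by time $s_1-H=3B<b_K$, so it visits $M_1$ before $M_2$. It therefore starts on $M_1$ by time $s_2-b_K-a_K=2B$, and on $M_2$ no earlier than $H$.

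It follows that $J$ is first on $M_2$, where it occupies $[0,B]$. Its operation on $M_1$ has length $B$ and completes by $2B$, so it occupies exactly $[B,2B]$. The items that fill $[0,B]$ on $M_1$ solve the \textsc{Partition} instance.

Since $\rho(H+8B)<2H$, a $\rho$-approximation would decide \textsc{Partition}.
\end{proof}

\subsection{A matching approximation algorithm}

The upper bound combines three known algorithms for open shops without MPs. On two machines, the makespan can be minimized in linear time~\cite{gonzalez}. More generally, so can any nondecreasing function $\Phi(C_1,C_2)$ of the two machine completion times~\cite{ss}. On any fixed number of machines, the makespan has a PTAS~\cite{sw}.

\begin{mdframed}
\textbf{Algorithm C}

For each $D\subseteq\{1,2\}$, perform Steps 1 and 2. Return the best schedule obtained.

\textbf{Step 1.} Find a shortest schedule of the operations on the machines $M_i$, $i\in D$, in which each such $M_i$ finishes by $s_i$. If none exists, discard $D$. If $D=\emptyset$, process the operations of $M_3$ consecutively from time $0$ instead.

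\textbf{Step 2.} Wait until the schedule of Step~1 and the MPs of all machines $M_i$ with $i\in\{1,2\}\setminus D$ have ended. Schedule the remaining operations as an open shop without MPs. Do so optimally if at most two machines remain, and within a factor $1+\varepsilon$ otherwise.
\end{mdframed}

\begin{theorem}\label{thm:pair-upper}
Fix $m\geq3$ and $\varepsilon>0$, and consider the $m$-machine open shop with one MP on each of two machines, in any of the three interruption models. Algorithm C is a $(2+\varepsilon)$-approximation, and a $2$-approximation if $m=3$. Unless $\mathrm P=\mathrm{NP}$, the approximation threshold is exactly $2$.
\end{theorem}

\begin{proof}
Step~1 is immediate when $|D|\leq1$. For $D=\{1,2\}$, apply~\cite{ss} to the nondecreasing function
\[
\Phi(C_1,C_2)=
\begin{cases}
\max\{C_1,C_2\}, & \text{if } C_1\leq s_1\text{ and }C_2\leq s_2,\\
s_1+s_2+1, & \text{otherwise.}
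\end{cases}
\]
The algorithm thus runs in polynomial time. Its schedules are feasible, since the two steps use disjoint periods of time and avoid the MPs.

Consider $D=\{i\in\{1,2\}\mid e_i\geq\OPT\}$. In an optimal schedule, each $M_i$ with $i\in D$ finishes by $\min\{s_i,\OPT\}$. Hence Step~1 succeeds, and its schedule ends by $\OPT$. This also holds for $D=\emptyset$, since $c(N)\leq\OPT$. The MPs of the other machines end before $\OPT$, so Step~2 starts by $\OPT$.

Deleting operations and MPs cannot increase the optimum. The schedule of Step~2 therefore has length at most $(1+\varepsilon)\OPT$. If $m=3$, at most two machines remain, and the length is at most $\OPT$. The last assertion follows from Theorem~\ref{thm:pair-lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We examined three extensions of the two-machine open shop with one resumable MP. Assuming $\mathrm P\neq\mathrm{NP}$, a second MP on the same machine already excludes an FPTAS. With three machines, three or more MPs on one machine give threshold $3/2$, and one MP on each of two machines gives threshold $2$.

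For three machines in the resumable model, the only patterns whose thresholds are not determined here or in earlier work are one or two MPs on a single machine. For these, Theorem~\ref{thm:three-upper} gives the upper bound $3/2$. For fixed $m\geq4$ and three or more MPs on one machine, the threshold lies between $3/2$ and $2$; the upper bound follows by processing $M_1$ first and then applying~\cite{sw}. It would be interesting to know whether this threshold grows with $m$.

\end{document}
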